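# A Lipschitz Lyapunov functional for approximate projections in finite dimensions, with applications to perturbed split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider closed convex subsets of a $d$-dimensional normed space that are totally ordered by inclusion and have a common point. We construct a nonnegative function $V$ such that $\|x-y\|\le V(x)-V(y)$ whenever $y$ is, up to a fixed factor $\lambda$, a nearest point to $x$ in one of the sets. The function is Lipschitz, with a constant depending only on $d$ and $\lambda$. Iterations built from such steps therefore have finite length under arbitrary summable errors. The theorem extends to any normed space if the sets are invariant under a common closed subspace of finite codimension. Without this restriction it fails, for $\lambda=4$, in every infinite-dimensional normed space.

We give two applications. The first is the convergence, under summable errors and a step size bound, of a multi-block method for split equality convex minimization in finite-dimensional spaces. The coupling space has a Lipschitz duality map, and the other norms may vary freely within fixed bounds. The second concerns stochastic gradient methods on $\mathbb R^d$ with predictable, uniformly positive and bounded preconditioners, under a standard variance bound. Nonincreasing, nonsummable step sizes $\gamma_n$ guarantee almost sure convergence for all convex functions with a Lipschitz gradient and a minimizer if and only if $\sum\gamma_n^{3/2}<\infty$.

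**Keywords.** Split equality problem, Lyapunov functional, Caristi inequality, perturbation resilience, variable metric, stochastic approximation.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces with normalized duality maps $J_1,J_2,J_3$, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. For closed convex sets $C\subset E_1$ and $Q\subset E_2$, the *Split Equality Problem* (SEP) of Moudafi [18] is to find
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
For proper, lower semicontinuous convex functions $\varphi_1,\varphi_2$, the *Split Equality Convex Minimization Problem* (SECMP) is to find
$$x\in\operatorname{argmin}\varphi_1,\quad y\in\operatorname{argmin}\varphi_2\quad\text{with}\quad Ax=By. \tag{1.2}$$
Taking indicator functions in (1.2) gives (1.1).

Mewomo, Alakoya, Taiwo and Gibali [17] ask whether problems of this kind can be solved with strong convergence outside Hilbert spaces. They compare two algorithms, which treat the residual $e=J_3(Ax-By)$ differently. Their own algorithm uses the dual step
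$$x\mapsto J_1^{-1}(J_1x-\rho A^*e). \tag{1.3}$$
The algorithm of Ma, Wang and Cho [15], as reproduced in [17, Appendix 6.1], uses the primal step
$$x\mapsto x-\rho J_1^{-1}A^*e. \tag{1.4}$$

In a Hilbert space the two steps coincide, and for small $\rho$ the resulting update of $(x,y)$ does not increase the distance to any solution. Since a distance is Lipschitz, summable errors do no harm. This kind of perturbation resilience underlies superiorization [8]. In Banach spaces, (1.3) is analysed through Alber's functional [1],
$$\phi(p,x)=\|p\|^2-2\langle p,Jx\rangle+\|x\|^2.$$
For (1.4), both $\phi$ and the distance to a solution can increase, whatever the step size, already in the plane (Example 5.1). A similar difficulty arises in Hilbert spaces when the metric changes at every step. Combettes and Vũ [9] handle that case by imposing a summability condition on the changes.

Two other approaches are available in finite dimensions. The first uses the Kurdyka–Łojasiewicz (KL) inequality to build a Lyapunov function of the form $\psi\circ F$ from the objective $F$ [2, 13]. This inequality can fail for smooth convex functions on the plane [4, 5]. Even when it holds, $\psi\circ F$ need not be Lipschitz (Remark 3.4). The inexact methods of [2, 13] tie the errors to the step lengths so that $F$ still decreases.

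The second approach is geometric. Manselli and Pucci [16] and Daniilidis, David, Durand-Cartagena and Lemenant [10] used the mean width to bound the length of Euclidean steepest descent curves and of exact projections onto decreasing convex sets. Böhm and Daniilidis [3] applied this theory to several algorithms. Stepanov and Teplitskaya [21] proved that bounded self-contracted curves have finite length in every finite-dimensional norm, and a relaxation of self-contractedness is studied in [11]. However, gradient curves in normed spaces need not be self-contracted [19], and an arbitrarily small error can destroy that property.

**Questions.**

1. Is there a functional that decreases along primal steps such as (1.4), for every norm and every convex objective with a minimizer?
2. Can it be chosen Lipschitz, so that convergence survives errors as it does in Hilbert spaces?

Theorem 3.1 answers both questions affirmatively in finite dimensions. It provides one Lipschitz function that satisfies Caristi's inequality [7] for all approximate projections onto all members of a chain of convex sets. The result also covers chains of finite rank in infinite-dimensional spaces.

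The Lipschitz property is the main point. An error of size $\delta$ may be followed by a descent of length $C\delta$ with $C$ large, and the next error may occur before that descent is over. A bound for error-free iterations, applied repeatedly, thus loses a factor $C$ for each error. We show that only boundedly many such factors accumulate.

The applications are to the SECMP with summable errors (Theorem 4.2) and to stochastic methods (Theorem 4.4). In the latter, the step size condition $\sum\gamma_n^2<\infty$, which suffices for a fixed metric [20], is replaced by $\sum\gamma_n^{3/2}<\infty$, and the new condition is also necessary. The corresponding exponent $2/3$ for polynomial step sizes appears in the work of Dereich and Kassing [12], under a Łojasiewicz inequality. We assume convexity instead. The general equilibrium and fixed point problems of [15, 17] are not treated here.

## 2. Preliminaries

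All spaces are real. We write $|\cdot|$ for the Euclidean norm and $a^+=\max\{a,0\}$.

**Definition 2.1.** Let $E$ be a normed space and $\lambda\ge1$.

1. A point $y$ is a *$\lambda$-projection* of $x$ onto $K\subset E$ if $y\in K$ and $\|x-y\|\le\lambda\operatorname{dist}(x,K)$.
2. A *chain* is a nonempty family of closed convex subsets of $E$ that is totally ordered by inclusion.
3. A chain has *rank at most $d$* if there is a closed subspace $Y$ of codimension at most $d$ such that $K+Y=K$ for every member $K$.

Every chain in a $d$-dimensional space has rank at most $d$.

**Lemma 2.2** (John [14]). *A normed space of dimension at most $d$ carries a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$.*

**Lemma 2.3** (Minkowski–Radon; see [6, §34]). *Let $U\subset\mathbb R^d$ be nonempty, compact and convex, with centroid $\bar u$ taken in its affine hull. Then $-(U-\bar u)\subset d(U-\bar u)$. Consequently, if $\tau\ge0$ and $\langle u,w\rangle\ge-\tau$ for all $u\in U$, then*
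$$\langle u,w\rangle^+\le(d+1)\big(\langle\bar u,w\rangle+\tau\big)\qquad(u\in U).$$

Indeed, the inclusion gives $\langle u-\bar u,w\rangle\le d(\langle\bar u,w\rangle+\tau)$, and $\langle\bar u,w\rangle+\tau\ge0$.

**Lemma 2.4.** *Let $F$ be a proper convex function on $E$, and let $0\ne w\in\partial F(y)$. If $\lambda\langle x-y,w\rangle\ge\|w\|\,\|x-y\|$, then $y$ is a $\lambda$-projection of $x$ onto $\{F\le F(y)\}$.*

*Proof.* If $F(z)\le F(y)$, then $\langle z-y,w\rangle\le0$. Hence $\|w\|\,\|x-z\|\ge\langle x-z,w\rangle\ge\langle x-y,w\rangle$. ∎

## 3. Main Results

**Theorem 3.1.** *For every $d\ge1$ and $\lambda\ge1$ there is a constant $C=C(d,\lambda)$ with the following property. Let $\mathcal K$ be a chain of rank at most $d$ in a normed space $E$, with $S=\bigcap\mathcal K\ne\emptyset$. Then there is a $C$-Lipschitz function $V:E\to[0,\infty)$, vanishing on $S$, such that*
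$$\|x-y\|\le V(x)-V(y) \tag{3.1}$$
*whenever $y$ is a $\lambda$-projection of $x$ onto some $K\in\mathcal K$.*

*Proof.* Steps 1–3 take place in Euclidean $\mathbb R^d$. The first two treat sequences that respect all earlier half-space constraints. Step 3 admits arbitrary errors, and Step 4 constructs $V$.

**Step 1: A trace inequality.** The integral used in this step is a variant of the mean width in [10, 16].

*Claim 1. For $0\le m\le d$ and $\varepsilon\in(0,1]$ there is $\Gamma_m(\varepsilon)\ge1$ with the following property. Let $y_1,\dots,y_n\in\mathbb R^d$. Let $u_1,\dots,u_n$ lie in an $m$-dimensional affine subspace $H$, with $|u_j-u_k|\le2$. Suppose that, for some real numbers $\alpha_j,\beta_k$, the matrix*
$$M(j,k)=\langle u_k,y_j\rangle+\alpha_j-\beta_k$$
*satisfies $M(k,k)\ge0$, and $M(j,k)\le0$ for $j>k$. Put $L=\sum_{k<n}|y_{k+1}-y_k|$ and $D=\max M(j,k)$. Then*
$$\sum_k M(k,k)\le\varepsilon L+\Gamma_m(\varepsilon)D.$$

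Write $a_j(u)=\langle u,y_j\rangle+\alpha_j$. If $m=0$, all $u_k$ equal one point $u$, and $M(k,k)\le a_k(u)-a_{k+1}(u)$ for $k<n$. The sum is then at most $M(1,n)\le D$, so $\Gamma_0=1$ works.

Let $m\ge1$, assume the claim for $m-1$, and set
$$\Gamma=\Gamma_{m-1}(\varepsilon/3),\qquad \eta=\frac{\varepsilon}{6\Gamma},\qquad \theta=\frac{\varepsilon}{12(\Gamma+1)}.$$
Call a set of indices *thin* if the corresponding $u_k$ lie within distance $\eta$ of one affine hyperplane of $H$. Split $\{1,\dots,n\}$ into consecutive blocks, closing each block as soon as it ceases to be thin. Only the last block can be thin. For a block $I$, let $L_I$ and $D_I$ be the quantities $L$ and $D$ formed with indices in $I$.

Let $I'$ be $I$ without its last index. It is thin or empty. Project the $u_k$, $k\in I'$, orthogonally onto the corresponding hyperplane, obtaining points $\hat u_k$. With $\ell_j=\sum_{i<j}|y_{i+1}-y_i|$, define
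$$\hat M(j,k)=M(j,k)+\langle\hat u_k-u_k,y_j-y_k\rangle-\eta(\ell_j-\ell_k)\qquad(j,k\in I').$$
This matrix has the required form, with $\hat u_k$ in place of $u_k$, and has the same diagonal as $M$. Moreover $\hat M(j,k)\le0$ for $j>k$, and $\hat M\le D_I+2\eta L_I$. Apply the induction hypothesis to $\hat M$, and bound the last diagonal entry of the block by $D_I$. This gives
$$\sum_{k\in I}M(k,k)\le\tfrac23\varepsilon L_I+(\Gamma+1)D_I. \tag{3.2}$$

It remains to add up the numbers $D_I$. On $W=\operatorname{conv}\{u_1,\dots,u_n\}$, define the convex functions
$$G(u)=\min\Big\{\sum_k\tau_k\beta_k:\ \tau_k\ge0,\ \sum_k\tau_k=1,\ \sum_k\tau_ku_k=u\Big\},$$
$$\Phi_i=\max\{G,a_i,\dots,a_n\},\qquad\Phi_{n+1}=G.$$
Then $G\le\Phi_{i+1}\le\Phi_i\le G+D$, and $\Phi_i(u_k)\le\beta_k$ for $i>k$.

Let $I=\{p,\dots,q\}$ be a block that is not thin, and put $W_I=\operatorname{conv}\{u_k:k\in I\}$. We can choose $m+1$ of these points successively, each after the first at distance more than $\eta$ from the affine hull of its predecessors. Hence $\operatorname{vol}_mW_I\ge\eta^m/m!$.

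Choose $j,k_*\in I$ with $M(j,k_*)=D_I$. The function $h=a_j-\Phi_{q+1}$ is concave, and $h(u_k)\ge M(j,k)$ for $k\in I$. For such $k$,
$$M(j,k)=M(k,k)+\big[M(j,k_*)-M(k,k_*)\big]+\langle u_k-u_{k_*},y_j-y_k\rangle\ge-2L_I.$$
Thus $h\ge-2L_I$ on $W_I$, while $h(u_{k_*})\ge D_I$. By concavity, $h\ge D_I/2-2\theta L_I$ on $u_{k_*}+\theta(W_I-u_{k_*})$. Since $\Phi_p-\Phi_{q+1}\ge h^+$ on $W$, we obtain
$$D_I\le4\theta L_I+\frac{2\,m!}{(\theta\eta)^m}\int_W(\Phi_p-\Phi_{q+1}). \tag{3.3}$$
The integrals telescope, and their sum is at most $D\operatorname{vol}_mW\le2^mD$. For a thin last block use $D_I\le D$. Summing (3.2) and (3.3) proves Claim 1 with
$$\Gamma_m(\varepsilon)=(\Gamma+1)\big(1+2^{m+1}m!\,(\theta\eta)^{-m}\big).$$

**Step 2: A bound in terms of the initial point.** Fix $c\in(0,1]$.

*Claim 2. There is $C_0=C_0(d,c)\ge1$ with the following property. Let $y_0,\dots,y_n\in\mathbb R^d$, $\sigma_k\ge|y_k-y_{k-1}|$ and $e_k\ge0$. Let $g_1,\dots,g_n$ be affine functions with gradients $|u_k|\le1$, such that*
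$$g_k(y_{k-1})\ge c\sigma_k-e_k,\qquad g_k(y_j)\le0\quad(j\ge k).$$
*Then $\sum_k\sigma_k\le C_0\Delta$, where $\Delta=\sum_ke_k+\max_kg_k(y_0)^+$.*

Put $\ell_j=\sigma_1+\dots+\sigma_j$. Since $c\sigma_k\le g_k(y_{k-1})+e_k\le\Delta+\ell_{k-1}$, we have
$$\ell_k\le(1+1/c)(\ell_{k-1}+\Delta). \tag{3.4}$$
This settles the case $\Delta=0$, so assume $\Delta>0$.

Let $\Gamma=\Gamma_d(c/2)$ and $\kappa=c/(16\Gamma)$. Given $j$, apply Claim 1 to $M(l,k)=g_k(y_{l-1})$, keeping only the indices $k\le j$ with $g_k(y_{k-1})\ge0$. This gives
$$c\ell_j-\Delta\le\tfrac c2\ell_j+\Gamma\max_{k,l\le j}g_k(y_l)^+.$$
Hence, whenever $\Delta\le\kappa\ell_j$, there are $k(j),l(j)\le j$ with $g_{k(j)}(y_{l(j)})\ge7\kappa\ell_j$. The vector $w_j=y_{l(j)}-y_0$ then satisfies
$$|w_j|\le\ell_j,\qquad\langle u_{k(j)},w_j\rangle\ge6\kappa\ell_j.$$

Suppose that $\Delta\le\kappa\ell_i$ and $\ell_i\le\kappa\ell_j$. Then $|w_j|>\ell_i$, so $l(j)>i\ge k(i)$, and therefore $g_{k(i)}(y_{l(j)})\le0$. Also
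$$g_{k(i)}(y_0)\ge g_{k(i)}(y_{l(i)})-\ell_i\ge-\ell_i.$$
Thus $\langle u_{k(i)},w_j\rangle\le\ell_i\le\kappa\ell_j$, and so
$$|u_{k(j)}-u_{k(i)}|\ge5\kappa. \tag{3.5}$$

Start with $T=\Delta$. As long as possible, take the first $j$ with $\ell_j\ge T/\kappa$ and replace $T$ by $\ell_j$. By (3.4), each replacement multiplies $T$ by at most $\omega=2(1+1/c)/\kappa$. By (3.5) and a volume comparison, there are at most $P=(1+1/\kappa)^d$ replacements. At the end, $\ell_n<T/\kappa\le\omega^{P+1}\Delta$. This proves Claim 2.

**Step 3: Paths with errors.** A *marked path* consists of:

- points $x_0,\dots,x_N\in\mathbb R^d$, with step lengths $s_k=|x_k-x_{k-1}|$;
- real numbers $t_0,\dots,t_N$, called *heights*;
- a set $\mathcal D\subset\{1,\dots,N\}$ of *descents*;
- for each $k\in\mathcal D$, an affine function $g_k$ with gradient $|u_k|\le1$, such that
$$g_k(x_{k-1})\ge cs_k,\qquad g_k(x_j)\le0\ \text{ whenever }t_j\le t_k. \tag{3.6}$$

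The index $j$ in (3.6) may come before or after $k$. Steps outside $\mathcal D$ are unrestricted. Put
$$\ell(i,j)=\sum_{i<k\le j}s_k,\qquad e(i,j)=\sum_{i<k\le j,\ k\notin\mathcal D}s_k.$$
An interval of indices $[i,j]$ is an *excursion* if $t_l\ge t_i$ for all $l\in[i,j]$. The restriction of a marked path to an interval is again a marked path.

*Claim 3. There is $C_1=C_1(d,c)$ such that $\ell(0,N)\le C_1e(0,N)$ whenever $[0,N]$ is an excursion.*

Set
$$\eta=\frac1{4(d+2)C_0},\qquad\Lambda=2(5d+9)(1+1/c)C_0^2.$$
Fix a finite $\eta$-net $\mathcal N$ in the unit ball. Give each $k\in\mathcal D$ a *colour* $v_k\in\mathcal N$ with $|u_k-v_k|\le\eta$. We prove by induction on $m$ that an excursion using at most $m$ colours satisfies $\ell\le\Lambda^me$. Claim 3 then follows with $C_1=\Lambda^{\#\mathcal N}$.

For $m=0$ there are no descents, and $\ell=e$. Suppose that $[0,N]$ uses exactly $m\ge1$ colours. Put $\Theta=\Lambda^{m-1}$, let $U$ be the convex hull of these colours, and let $\bar u$ be its centroid. Call an excursion $[i,j]$ *complete* if the descents in $(i,j]$ use all $m$ colours. By the induction hypothesis,
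$$\ell(i,j)\le\Theta e(i,j)\quad\text{for every excursion }[i,j]\text{ that is not complete}. \tag{3.7}$$

*(a) Decomposition.* Put $j_0=0$. Given $j_{r-1}$, choose a complete excursion $[i_r,j_r]$ with $i_r\ge j_{r-1}$ and with $j_r$ as small as possible. Stop when there is none, say after $s$ choices. Since $t_0$ is the least height, $s\ge1$ and we may take $i_1=0$.

Put $b_r=i_{r+1}$ for $r<s$, and $b_s=N$. By minimality, the *gap* $[j_r,b_r]$ contains no complete excursion.

The excursion $[i_r,j_r-1]$ is not complete, so it satisfies (3.7), and $j_r$ is a descent. Since $t_{i_r}\le t_{j_r}$, condition (3.6) gives
$$cs_{j_r}\le g_{j_r}(x_{j_r-1})-g_{j_r}(x_{i_r})\le\ell(i_r,j_r-1).$$
Writing $R_r=\ell(i_r,j_r)$ and $P_r=R_r+\Theta e(j_r,b_r)$, we conclude that
$$\sum_rP_r\le(1+1/c)\,\Theta\,e(0,N). \tag{3.8}$$

*(b) The length of a gap.* For $r<s$, let $\mu_r$ be an index of least height in $[i_r,b_r]$, choosing $\mu_r=i_r$ when possible. Let $\mu_s=0$. In every case, $t_{\mu_r}\le t_l$ for all $l\in[i_r,b_r]$. Put $w_r=x_{i_r}-x_{\mu_r}$. We show that
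$$\ell(j_r,b_r)\le C_0\Big(3P_r+\max_{k\in\mathcal D}\langle u_k,w_r\rangle^+\Big). \tag{3.9}$$

Let $n_0=j_r$, and let $n_p$ be the first index in $(n_{p-1},b_r]$ of height less than $t_{n_{p-1}}$. Let $n_q$ be the last index so obtained. The intervals $[n_{p-1},n_p-1]$ and $[n_q,b_r]$ are excursions inside the gap, so (3.7) applies to them. Define
$$y_p=x_{n_p},\qquad\sigma_p=\ell(n_{p-1},n_p),\qquad e_p=2\Theta e(n_{p-1},n_p).$$
Let $\tilde g_p=g_{n_p}$ if $n_p\in\mathcal D$, and $\tilde g_p=0$ otherwise.

If $n_p\in\mathcal D$, then
$$\tilde g_p(y_{p-1})\ge cs_{n_p}-\ell(n_{p-1},n_p-1)\ge c\sigma_p-2\ell(n_{p-1},n_p-1)\ge c\sigma_p-e_p.$$
If $n_p\notin\mathcal D$, then $\sigma_p\le\Theta e(n_{p-1},n_p)$, so again $\tilde g_p(y_{p-1})\ge c\sigma_p-e_p$.

By (3.6), $\tilde g_p$ is nonpositive at $y_p,\dots,y_q$ and at $x_{\mu_r}$. The last fact gives
$$\tilde g_p(y_0)\le R_r+\max_{k\in\mathcal D}\langle u_k,w_r\rangle^+.$$
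Apply Claim 2, and add $\ell(n_q,b_r)\le\Theta e(j_r,b_r)$. This proves (3.9).

*(c) Use of completeness.* Let $k\in(i_r,j_r]$ be a descent. Since $t_{\mu_r}\le t_{i_r}\le t_k$, we have $g_k(x_{\mu_r})\le0\le g_k(x_{k-1})$. Hence
$$\langle u_k,w_r\rangle\ge\langle u_k,x_{i_r}-x_{k-1}\rangle\ge-R_r.$$
All $m$ colours occur among these descents. Therefore $\langle u,w_r\rangle\ge-R_r-\eta|w_r|$ for every $u\in U$. Lemma 2.3 now yields
$$\max_{k\in\mathcal D}\langle u_k,w_r\rangle^+\le\eta|w_r|+(d+1)\big(\langle\bar u,w_r\rangle+R_r+\eta|w_r|\big).$$
Together with (3.9), this gives
$$\ell(i_r,b_r)\le C_0\Big((d+5)P_r+(d+2)\eta|w_r|+(d+1)\langle\bar u,w_r\rangle\Big). \tag{3.10}$$

*(d) Cancellation.* The vector $\bar u$ in (3.10) does not depend on $r$. Since $i_1=\mu_s=0$,
$$\sum_{r=1}^sw_r=\sum_{r<s}(x_{b_r}-x_{\mu_r}).$$
Fix $r<s$. If $\mu_r=i_r$, then $w_r=0$, and (3.9) gives $\ell(\mu_r,b_r)\le4C_0P_r$. Otherwise $\mu_r$ lies in the gap and $[\mu_r,b_r]$ is an excursion, so $\ell(\mu_r,b_r)\le P_r$ by (3.7). As $|\bar u|\le1$, it follows that
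$$\sum_r\langle\bar u,w_r\rangle\le4C_0\sum_rP_r.$$
Moreover, $|w_r|\le\ell(i_r,b_r)$ for $r<s$ and $|w_s|\le\ell(0,N)$, so $\sum_r|w_r|\le2\ell(0,N)$. Summing (3.10) and using the value of $\eta$, we obtain
$$\ell(0,N)\le(5d+9)C_0^2\sum_rP_r+\tfrac12\ell(0,N).$$
By (3.8), $\ell(0,N)\le\Lambda\Theta\,e(0,N)$. This completes the induction and proves Claim 3.

**Step 4: Construction of $V$.** First let $E$ be Euclidean $\mathbb R^d$, and put $c=1/\lambda$.

Call a pair consisting of a finite sequence $x_0,\dots,x_N$ and a set $\mathcal D\subset\{1,\dots,N\}$ *admissible* if, for every $k\in\mathcal D$, the point $x_k$ differs from $x_{k-1}$ and is a $\lambda$-projection of $x_{k-1}$ onto some $K_k\in\mathcal K$. Given such a pair, let
$$t_j=\#\{k\in\mathcal D:x_j\notin K_k\}.$$
For $k\in\mathcal D$, let $z_k$ be the nearest point of $K_k$ to $x_{k-1}$, and put
$$u_k=\frac{x_{k-1}-z_k}{|x_{k-1}-z_k|},\qquad g_k(x)=\langle u_k,x-z_k\rangle.$$
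Then $g_k\le0$ on $K_k$, and $g_k(x_{k-1})\ge cs_k$.

Suppose that $x_j\notin K_k$. Every member of $\mathcal K$ that omits $x_k$ is contained in $K_k$, so it also omits $x_j$. Hence $t_j>t_k$. This proves (3.6), so we have a marked path. If $x_0\in S$, then $t_0=0$ and the path is an excursion.

As in the definition of available storage [22], set
$$V(x)=\sup\Big\{\sum_{k\in\mathcal D}s_k-C_1\sum_{k\notin\mathcal D}s_k\Big\},$$
the supremum being over admissible pairs with $x_0=x$. The trivial sequence gives $V\ge0$. Prefixing a step from $p\in S$ to $x$ and applying Claim 3 gives $V(x)\le C_1|x-p|$. So $V$ is finite and vanishes on $S$. Prefixing an unrestricted step gives $V(x)\ge V(x')-C_1|x-x'|$, so $V$ is $C_1$-Lipschitz. Prefixing a descent gives (3.1).

In the general case, let $\pi:E\to E/Y$ be the quotient map, and equip $E/Y$ with the Euclidean norm of Lemma 2.2. The sets $\pi K$ form a chain whose intersection contains $\pi S$. In the quotient norm, $\operatorname{dist}(\pi x,\pi K)=\operatorname{dist}(x,K)$. If $y$ is a $\lambda$-projection of $x$ onto $K$, then
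$$|\pi x-\pi y|\le\|x-y\|\le\lambda\sqrt d\,\operatorname{dist}_{|\cdot|}(\pi x,\pi K)\le\lambda\sqrt d\,|\pi x-\pi y|.$$
Let $V_0$ be the function constructed above for the chain $\{\pi K\}$ and the factor $\lambda\sqrt d$. Then $V=\lambda\sqrt d\,V_0\circ\pi$ has all the required properties. ∎

The first consequence is perturbation resilience. The sets may be visited in any order.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $y_n$ be a $\lambda$-projection of $x_n$ onto some member of $\mathcal K$, and let $x_{n+1}=y_n+\delta_n$. Then*
$$\sum_{n\ge1}\|x_n-y_n\|\le C\Big(\operatorname{dist}(x_1,S)+\sum_{n\ge1}\|\delta_n\|\Big).$$
*If $E$ is complete and $\sum\|\delta_n\|<\infty$, then $\{x_n\}$ has finite length and converges strongly.*

*Proof.* Sum the inequalities $V(x_{n+1})\le V(x_n)-\|x_n-y_n\|+C\|\delta_n\|$, and use $V(x_1)\le C\operatorname{dist}(x_1,S)$. ∎

The second consequence is a substitute for the KL inequality.

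**Corollary 3.3.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and continuously differentiable, with a minimizer, and let $0<\varepsilon<\pi/2$. There is a Lipschitz function $V\ge0$, vanishing on $\operatorname{argmin}f$, such that almost everywhere outside $\operatorname{argmin}f$,*
$$1\le|\nabla V|\le C(d,1/\sin\varepsilon),\qquad\angle(\nabla V,\nabla f)\le\varepsilon.$$

*Proof.* Apply Theorem 3.1 to the nonempty sublevel sets of $f$, with $\lambda=1/\sin\varepsilon$. Let $V$ be differentiable at $x$, with $\nabla f(x)\ne0$. Let $v$ be a unit vector with $\angle(v,\nabla f(x))<\pi/2-\varepsilon$. Lemma 2.4 applies to $y=x-\tau v$ for small $\tau>0$, so $\langle\nabla V(x),v\rangle\ge1$. Since this holds for all such $v$, the lower bound and the angle bound follow. ∎

**Remark 3.4.** In general $V$ cannot be a function of $f$, even for polynomials. Take $f(p,q)=p^2+q^4$, and suppose that $V=\psi\circ f$ satisfies (3.1) for the sublevel sets of $f$. Projecting $(0,t^{1/4})$ onto $\{0\}$ gives $\psi(t)-\psi(0)\ge t^{1/4}$. Then $V(p,0)-V(0,0)\ge|p|^{1/2}$, so $V$ is not Lipschitz.

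## 4. Applications

### 4.1. Split equality convex minimization with errors

We allow any number of blocks. Let $X_1,\dots,X_m$ be reflexive Banach spaces, and give $X=\prod X_i$ the $\ell_2$-product norm. Let $Z$ be a Banach space whose duality map $J_Z$ is single-valued and $\beta$-Lipschitz, for example a Hilbert space or $L_p$ with $2\le p<\infty$.

Let $A_i:X_i\to Z$ be bounded and linear, and let $\varphi_i$ be proper, lower semicontinuous and convex on $X_i$. For $x=(x^1,\dots,x^m)$, put
$$\mathbf Ax=\sum_iA_ix^i,\qquad F(x)=\sum_i\varphi_i(x^i)+\tfrac12\|\mathbf Ax\|^2,\qquad\nu=\beta\sum_i\|A_i\|^2.$$
When $m=2$, $A_1=A$ and $A_2=-B$, the set $\operatorname{argmin}F$ is the solution set of (1.2), provided that (1.2) has a solution.

We make the following assumption.

**(R)** Each $X_i$ has a closed subspace $Y_i\subset\ker A_i$ of finite codimension such that $\varphi_i(z+y)=\varphi_i(z)$ for all $z\in X_i$ and $y\in Y_i$.

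Condition (R) is automatic when the $X_i$ are finite-dimensional. It also holds when $\dim Z<\infty$ and each $\varphi_i$ depends on finitely many continuous linear functionals.

**Algorithm 4.1.** Fix $0<a\le b$ with $b\nu<1$, and $x_1\in X$. At iteration $n$, treat the blocks in any order. For block $i$:

1. Choose a norm $\|\cdot\|_{n,i}$ on $X_i$ with $b^{-1}\|z\|^2\le\|z\|_{n,i}^2\le a^{-1}\|z\|^2$.
2. Choose $x_{n,i}\in X$ whose $j$-th component, for each $j$, is either $x_n^j$ or an already computed $y_n^j$.
3. Choose
$$y_n^i\in\operatorname*{argmin}_{z\in X_i}\Big\{\varphi_i(z)+\langle z,A_i^*J_Z(\mathbf Ax_{n,i})\rangle+\tfrac12\|z-x_n^i\|_{n,i}^2\Big\}.$$

Then set $x_{n+1}=y_n+\delta_n$, where $\delta_n\in X$ is an error.

The minimizers exist by reflexivity. The algorithm includes simultaneous and alternating CQ-type methods. If $\varphi_i=0$ and $\|\cdot\|_{n,i}^2=\rho^{-1}\|\cdot\|^2$, the block update is the primal step (1.4).

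**Theorem 4.2.** *Assume (R), $\operatorname{argmin}F\ne\emptyset$ and $\sum\|\delta_n\|<\infty$. Then every sequence generated by Algorithm 4.1 converges strongly to a minimizer of $F$, and*
$$\sum_n\|x_{n+1}-x_n\|\le C'\Big(\operatorname{dist}(x_1,\operatorname{argmin}F)+\sum_n\|\delta_n\|\Big).$$
*The constant $C'$ depends only on $a$, $b$, $\nu$ and $\sum_i\operatorname{codim}Y_i$.*

*Proof.* Put $s_n=\|x_n-y_n\|$. By optimality, there is a subgradient $p_n^i$ of $\frac12\|\cdot\|_{n,i}^2$ at $x_n^i-y_n^i$ such that
$$p_n^i-A_i^*J_Z(\mathbf Ax_{n,i})\in\partial\varphi_i(y_n^i).$$
Define $q_n^i=A_i^*\big(J_Z(\mathbf Ay_n)-J_Z(\mathbf Ax_{n,i})\big)$. Then $w_n=p_n+q_n\in\partial F(y_n)$.

The bounds on the norms give $\langle x_n-y_n,p_n\rangle\ge s_n^2/b$ and $\|p_n\|\le s_n/a$. Also
$$\|\mathbf A(y_n-x_{n,i})\|\le\Big(\sum_j\|A_j\|^2\Big)^{1/2}s_n,$$
so $\|q_n\|\le\nu s_n$. Hence
$$\langle x_n-y_n,w_n\rangle\ge(b^{-1}-\nu)s_n^2,\qquad\|w_n\|\le(a^{-1}+\nu)s_n.$$
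By Lemma 2.4, $y_n$ is a $\lambda$-projection of $x_n$ onto $\{F\le F(y_n)\}$, with $\lambda=(a^{-1}+\nu)/(b^{-1}-\nu)$. This is trivially true when $s_n=0$.

By (R), the nonempty sublevel sets of $F$ form a chain of finite rank, with intersection $\operatorname{argmin}F$. Corollary 3.2 gives the length estimate and a common limit $x^*$ of $\{x_n\}$ and $\{y_n\}$. Finally, $w_n\to0$ and $F(y_n)\le F(z)+\langle y_n-z,w_n\rangle$ for all $z\in X$. Lower semicontinuity shows that $x^*$ minimizes $F$. ∎

**Remark 4.3.** The errors may increase $F$ or move the iterate outside its domain. Thus Theorem 4.2 covers superiorization steps. It also covers inertial terms $\delta_n=\theta_n(y_n-y_{n-1})$, with $\theta_n$ chosen so that $\|\delta_n\|\le n^{-2}$.

### 4.2. Stochastic methods with a variable metric

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a $\beta$-Lipschitz gradient and a minimizer. Starting from a deterministic point $x_1$, consider
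$$x_{n+1}=x_n-\gamma_nH_n\big(\nabla f(x_n)+\xi_n\big). \tag{4.1}$$
For a filtration $\{\mathcal F_n\}$ and constants $0<\mu\le M$ and $\sigma\ge0$, assume:

**(S1)** The matrix $H_n$ is $\mathcal F_n$-measurable, and $\langle H_nv,v\rangle\ge\mu|v|^2$ and $|H_nv|\le M|v|$ for all $v$.

**(S2)** The vector $\xi_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E[\xi_n\mid\mathcal F_n]=0$, and
$$\mathbb E\big[|\xi_n|^2\mid\mathcal F_n\big]\le\sigma^2\big(1+f(x_n)-\min f\big).$$

No relation between successive matrices $H_n$ is required.

**Theorem 4.4.** *Let $\{\gamma_n\}$ be deterministic, positive and nonincreasing, with $\sum\gamma_n=\infty$.*

1. *If $\sum\gamma_n^{3/2}<\infty$, then every process (4.1) satisfying (S1) and (S2) converges almost surely to a minimizer of $f$.*
2. *If $\sum\gamma_n^{3/2}=\infty$, there is such a process that is almost surely unbounded. One can take $d=2$, $f$ quadratic, and $H_n$ symmetric and uniformly as close to the identity as desired.*

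*Proof.* Part 2 is proved in Example 5.2. For part 1, assume $\min f=0$. Put
$$v_n=H_n\nabla f(x_n),\qquad G_n=v_n+H_n\xi_n.$$
Since $|\nabla f|^2\le2\beta f$,
$$\mathbb E\big[|G_n|^2\mid\mathcal F_n\big]\le M^2(2\beta+\sigma^2)\big(1+f(x_n)\big).$$
The descent inequality for $f$ now gives
$$\mathbb E\big[1+f(x_{n+1})\big]\le\big(1+O(\gamma_n^2)\big)\,\mathbb E\big[1+f(x_n)\big].$$
As $\sum\gamma_n^2<\infty$, it follows that $\sup_n\mathbb E|G_n|^2<\infty$.

Put $c=\mu/M$. Let $V$ and $C$ be given by Theorem 3.1 for the nonempty sublevel sets of $f$, with $\lambda=3/c$. Fix a smooth probability density $\chi$ supported in the unit ball, and set
$$V_r(x)=\int V(x+rz)\chi(z)\,dz\qquad(r>0).$$
Then $V_r\ge0$, $|\nabla V_r|\le C$ and $|V_r-V_{r'}|\le C|r-r'|$. Moreover, $\nabla V_r$ is $(C_2/r)$-Lipschitz for a constant $C_2$.

We claim that there is a constant $C_3$ such that, for all $r>0$,
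$$\langle\nabla V_r(x_n),v_n\rangle\ge|v_n|-C_3r. \tag{4.2}$$
If $|\nabla f(x_n)|<4\beta r/c$, then $|v_n|\le4M\beta r/c$, and (4.2) holds with $C_3=4(C+1)M\beta/c$.

Otherwise, every $y$ with $|y-x_n|\le2r$ satisfies $|\nabla f(y)-\nabla f(x_n)|\le\frac c2|\nabla f(x_n)|$. By (S1),
$$\langle\nabla f(y),v_n\rangle\ge\tfrac c2|\nabla f(x_n)|\,|v_n|\ge\tfrac c3|\nabla f(y)|\,|v_n|>0.$$
Lemma 2.4 and (3.1) then give $V(z-\tau v_n)\le V(z)-\tau|v_n|$ whenever $|z-x_n|\le r$ and $0\le\tau|v_n|\le r$. Averaging and letting $\tau\to0$ proves (4.2).

Take $r_n=\sqrt{\gamma_n}$. Taylor's inequality, (S2) and (4.2) yield
$$\mathbb EV_{r_{n+1}}(x_{n+1})\le\mathbb EV_{r_n}(x_n)-\gamma_n\mathbb E|v_n|+\gamma_n^{3/2}\Big(C_3+\tfrac{C_2}2\mathbb E|G_n|^2\Big)+C(r_n-r_{n+1}).$$
Summation shows that $\sum\gamma_n|v_n|<\infty$ almost surely. The martingale $\sum\gamma_nH_n\xi_n$ is bounded in $L^2$, so it converges almost surely. Hence $x_n\to x^*$ almost surely for some random point $x^*$. Since $|v_n|\ge\mu|\nabla f(x_n)|$ and $\sum\gamma_n=\infty$, we have $\nabla f(x^*)=0$. ∎

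**Remark 4.5.** Theorem 4.4 applies to a consistent SEP in Euclidean spaces with infinite families of closed convex constraints, $C=\bigcap C_i$ and $Q=\bigcap Q_i$. Choose $\alpha_i>0$ with $\sum\alpha_i=1$. The solutions are the minimizers of
$$f(x,y)=\tfrac12|Ax-By|^2+\tfrac12\sum_i\alpha_i\big(\operatorname{dist}(x,C_i)^2+\operatorname{dist}(y,Q_i)^2\big).$$
At each iteration, replace the infinite sum by one term, drawn independently with probabilities $\alpha_i$. The resulting gradient noise has conditional second moment at most $2f$, so (S2) holds. It still holds if the residual $Ax-By$ is observed with independent centred noise of bounded variance.

## 5. Examples

The first example shows why the usual functionals do not apply to the primal step.

**Example 5.1.** Let $E_1=\ell_4^2$, $E_3=\mathbb R$, $A(p,q)=p+8q$ and $B=0$. The origin solves $Ax=0$. Since $J_1(1,2)$ is a positive multiple of $(1,8)$, the step (1.4) sends $x=(-2,1)$ to $x-\tau(1,2)$ for some $\tau>0$. By convexity,
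$$\|x-\tau(1,2)\|^4=(2+\tau)^4+(1-2\tau)^4\ge17+24\tau>\|x\|^4.$$
Thus the distance to the origin, $\phi(0,\cdot)$ and $\phi(\cdot,0)$ all increase, for every $\rho>0$.

The second example proves part 2 of Theorem 4.4.

**Example 5.2.** Let $f(p,q)=p^2/2$ and $x_1=(0,0)$. Let $\xi_n=(\zeta_n,0)$, where the $\zeta_n$ are independent standard normal variables. Fix $\theta\in(0,1)$. Writing $x_n=(p_n,q_n)$, put $s_n=1$ if $p_n\ge0$ and $s_n=-1$ otherwise, and take
$$H_n=\begin{pmatrix}1&\theta s_n\\ \theta s_n&1\end{pmatrix}.$$
Conditions (S1) and (S2) hold, and (4.1) becomes
$$p_{n+1}=(1-\gamma_n)p_n-\gamma_n\zeta_n,\qquad q_{n+1}=q_n-\theta\gamma_n|p_n|-\theta\gamma_ns_n\zeta_n.$$
Each $p_n$ is centred Gaussian, and its variance satisfies $\nu_{n+1}=(1-\gamma_n)^2\nu_n+\gamma_n^2$. With $\kappa=\min\{1/2,\gamma_1\}$, induction and the monotonicity of $\{\gamma_n\}$ give $\nu_n\ge\kappa\gamma_n$ for $n\ge2$.

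Suppose that, for some finite $T$, the event $\Omega_0=\{\sum\gamma_n|p_n|\le T\}$ has probability $\omega>0$. For $n\ge2$ we have $\mathbb P\big(|p_n|\le\frac\omega2\sqrt{\nu_n}\big)\le\omega/2$, so
$$\mathbb E\big[|p_n|\mathbf 1_{\Omega_0}\big]\ge\tfrac{\omega^2}4\sqrt{\kappa\gamma_n}.$$
Multiplying by $\gamma_n$ and summing contradicts $\sum\gamma_n^{3/2}=\infty$. Hence $\sum\gamma_n|p_n|=\infty$ almost surely.

The variables $s_n\zeta_n$ are again independent and standard normal. So the partial sums of $\sum\gamma_ns_n\zeta_n$ almost surely converge if $\sum\gamma_n^2<\infty$, and have upper limit $+\infty$ otherwise. In both cases $\liminf q_n=-\infty$ almost surely.

The last example shows that finite rank cannot be omitted from Theorem 3.1, and that compactness of the iterates is no substitute for it.

**Example 5.3.** Let $E$ be any infinite-dimensional normed space, and let $z_0$ be a unit vector. Put $K_1=E$, and let $K_{n+1}$ be a closed hyperplane of $K_n$ containing $z_0$. By Riesz's lemma, there are unit vectors $z_n\in K_n$ with $\operatorname{dist}(z_n,K_{n+1})\ge3/4$. Set
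$$x_n=\sin(\log n)\,z_0+z_n/n.$$
Then $x_{n+1}\in K_{n+1}$ and
$$\|x_{n+1}-x_n\|\le3/n\le4\operatorname{dist}(x_n,K_{n+1}).$$
So $\{x_n\}$ is a relatively compact sequence of successive $4$-projections onto a chain, and it does not converge, even weakly. Consequently no function $V:E\to[0,\infty)$ satisfies (3.1) for this chain with $\lambda=4$.

## 6. Conclusion

For a chain of convex sets with finite rank and a common point, all $\lambda$-projections share one Lipschitz Lyapunov functional. It plays for primal and variable metric steps the role that the distance to a solution plays in Hilbert spaces. It gives finite length under arbitrary summable errors, and it determines the exact condition on nonincreasing step sizes for the stochastic scheme (4.1). The constant $C(d,\lambda)$ produced by the proof is very large, and we have not determined its true growth.
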